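# A computational threshold for the identification of stable multi-output neural NARX models, under the noisy XOR assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural NARX (NNARX) models are often trained under an inequality that keeps a normalized product of weight norms below one, and thereby guarantees Incremental Input-to-State Stability (δISS). We show that the constant one also has a computational meaning. We consider bounded, Lipschitz, exponentially δISS plants with a fixed number $d$ of regressors, identified from one record of length $T$ with independent input samples and Gaussian measurement noise. Exhaustive search attains a mean-square simulation error of order $T^{-2/(d+2)}$, up to logarithms. If the product is at most $\kappa<1$, a polynomial-time algorithm attains the same rate and returns a δISS model. Suppose instead that the bound is relaxed to any $\kappa>1$, that there are at least three outputs, and that planted noisy XOR is hard. Then, for every $r>0$, there is a class of ReLU NNARX plants with common stability constants on which no polynomial-time algorithm attains the rate $T^{-r}$. This lower bound uses a prescribed input, a randomly perturbed sawtooth. With a single output and at least seven lags, it holds for $\kappa>3$.

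## 1. Introduction

A nonlinear model intended for control must be accurate in open-loop simulation. Fitting one-step-ahead predictions does not ensure this, because measurement noise enters the regressors and biases the fit. The usual remedy is to minimize the simulation error, which is a non-convex problem even for models that are linear in their parameters.

Bonassi et al. (2021) trained NNARX models in this way, while enforcing a weight inequality that they proved sufficient for δISS. Less restrictive conditions for recurrent models have since been proposed (D'Amico et al., 2024; Revay et al., 2024). Contraction is also known to keep the simulation loss smooth (Ribeiro et al., 2020). One may therefore hope that stability alone makes identification tractable, and that the inequality can be relaxed at no cost.

The available theory does not decide this. Finite-sample results for nonlinear dynamics, such as Foster et al. (2020), Sattar and Oymak (2022) and Ziemann et al. (2022), assume that the regressors are observed exactly. For linear systems with noisy outputs, global convergence is known under positive-real conditions (Landau, 1976; Ljung, 1977; Hardt et al., 2018). On the negative side, noisy parities make hidden Markov models hard to learn (Mossel and Roch, 2005). The closest result is that of Sharan et al. (2018), who obtain sample lower bounds for efficient prediction from a conjecture on random constraint satisfaction.

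Those constructions use a random hidden state. In our setting the state is a deterministic function of the input, has fixed dimension, and is measured with noise at every step. The plant forgets at a fixed exponential rate, and the corresponding static regression problem is easy.

This paper shows that, for plants with at least three outputs and under the noisy XOR assumption, the constant in the inequality of Bonassi et al. (2021) is a threshold for efficient identification. Below it, simulation-error training reduces to logarithmically many one-step fits, and polynomial time suffices for the rate that we obtain by exhaustive search. This part is unconditional. Arbitrarily little above it, exhaustive search keeps its rate, but the best exponent attainable in polynomial time tends to zero as the stability constant grows. The lower bound is a worst-case statement over plants and input laws.

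Several ideas are borrowed. Regressing on a model's own predictions goes back to pseudo-linear regression (Landau, 1976); see also Venkatraman et al. (2015). The lower bound uses set systems with small intersections (Nisan and Wigderson, 1994), and the simulation of noisy leakage by rare probes (Duc et al., 2014).

### 1.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm. For a sequence $\mathbf z=(z_1,\dots,z_T)$ we set $\|\mathbf z\|_T^2=T^{-1}\sum_k\|z_k\|^2$, with inner product $\langle\cdot,\cdot\rangle_T$. We write $(\xi)_+=\max\{\xi,0\}$ and $\mathrm{sat}_R(\xi)=\min\{\max\{\xi,-R\},R\}$, both componentwise.

Constants $c$ and $O(\cdot)$ may depend on the fixed parameters of a statement. They never depend on $T$, on the particular plant, or on the integer $q$ of Section 3.3. Algorithms handle real numbers to polynomially many bits, and the resulting exponentially small errors are suppressed.

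## 2. NNARX models

A NARX model with $N$ lags, $m$ inputs and $p$ outputs is

$$y_{k+1}=f(x_k,v_k),\qquad x_k=(y_k,\dots,y_{k-N+1}),\quad v_k=(u_k,\dots,u_{k-N}).\tag{1}$$

It has $d=Np+(N+1)m$ regressors. It is an NNARX if

$$f=U_0f_M+b_0,\qquad f_i=\sigma_i(W_iu_k+U_if_{i-1}+b_i),\quad i=1,\dots,M,$$

where $f_0=(x_k,u_{k-1},\dots,u_{k-N})$ and $\sigma_i$ has Lipschitz constant $L_{\sigma_i}$.

**Definition 1 (Weight index and gain).** The *weight index* of an NNARX is

$$\sqrt N\,\prod_{i=1}^M L_{\sigma_i}\prod_{i=0}^M\|U_i\|.$$

The *gain* $\kappa(f)$ of (1) is the least $\kappa$ such that $\|f(x,v)-f(x',v)\|\le\kappa\|x-x'\|/\sqrt N$ for all $x,x',v$.

The condition of Bonassi et al. (2021) is that the weight index be less than one. The gain never exceeds the weight index.

**Definition 2 (Stable plants).** For $C\ge1$, the class $\mathcal P(C)$ consists of the $C$-Lipschitz maps $f:\mathbb R^d\to[-1,1]^p$ such that any two trajectories of (1) with the same inputs $u_{-N},u_{-N+1},\ldots\in\mathbb R^m$ satisfy

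$$\|x_{a,k}-x_{b,k}\|\le Ce^{-k/C}\|x_{a,0}-x_{b,0}\|,\qquad k\ge0.\tag{2}$$

These plants are globally exponentially δISS. Indeed, a change of input perturbs step $k$ by at most $C\|v_{a,k}-v_{b,k}\|$, and each perturbation decays according to (2). If $\kappa(f)<1$, the largest output difference in the window shrinks by the factor $\kappa(f)$ every $N$ steps, so (2) holds for some $C$.

The data are generated as follows. The plant starts from zero past inputs and outputs. The inputs $u_0,\dots,u_{T-1}\in[-1,1]^m$ are independent, with arbitrary and possibly different laws, so deterministic sequences are included. We observe $\mathbf u$ and

$$\tilde y_k=y_k+e_k,\qquad k=1,\dots,T,$$

where the $e_k\sim\mathcal N(0,\sigma_e^2I)$ are independent of each other and of $\mathbf u$, and $\sigma_e>0$ is fixed.

Let $\mathbf y^g(\mathbf u)$ be the open-loop response of a model $g$, and let $\mathbf u'$ be an independent copy of $\mathbf u$. The risk of an estimate $\hat f$ is

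$$\mathcal R(\hat f)=\mathbb E\,\|\mathbf y^{\hat f}(\mathbf u')-\mathbf y^f(\mathbf u')\|_T^2 .$$

**Definition 3 (Rates).** An algorithm *attains the rate* $\varepsilon_T$ on a class if its risk is $O(\varepsilon_T)$, uniformly over the class and over the input laws. It is *efficient* if it runs in randomized time polynomial in $T$ and returns a model, of any type, that can be simulated in polynomial time. The algorithm may depend on the class.

## 3. Identification properties

We first bound the risk when computation is unlimited. We then treat efficient algorithms on the two sides of the threshold.

### 3.1 Unlimited computation

Given the input, let $\Pi_g\mathbf z$ be the sequence of one-step predictions made by $g$ from $\mathbf z$:

$$(\Pi_g\mathbf z)_{k+1}=g(z_k,\dots,z_{k-N+1},v_k),\qquad z_k=0\ \text{ for }k\le0 .$$

Its unique fixed point is $\mathbf y^g$. Write $\mathbf y=\mathbf y^f(\mathbf u)$ and $\rho(g)=\|\Pi_g\mathbf y-\mathbf y\|_T$, and let $\rho'(g)$ be the same quantity for $\mathbf u'$.

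**Lemma 1.** The map $\Pi_g$ is $\kappa(g)$-Lipschitz for $\|\cdot\|_T$, and

$$\frac{\rho(g)}{1+\kappa(g)}\le\|\mathbf y^g-\mathbf y\|_T\le G\rho(g).$$

Here one may take $G=1/(1-\kappa(g))$ if $\kappa(g)<1$, and $G=C/(1-e^{-1/C})$ if $g\in\mathcal P(C)$.

*Proof.* Each entry of a sequence appears in at most $N$ windows, which gives the Lipschitz bound. The identity

$$\Pi_g\mathbf y-\mathbf y=(\Pi_g\mathbf y-\Pi_g\mathbf y^g)+(\mathbf y^g-\mathbf y)$$

then gives the left inequality and the first value of $G$.

For the second value, let $\mathbf z^{(j)}$ follow $\mathbf y$ up to time $j$ and the model $g$ afterwards. By (2), $\mathbf z^{(j)}$ and $\mathbf z^{(j-1)}$ differ at time $k\ge j$ by at most $Ce^{-(k-j)/C}\|(\Pi_g\mathbf y-\mathbf y)_j\|$. Sum over $j$ and apply Young's convolution inequality. ∎

The next lemma collects two standard estimates for finite classes.

**Lemma 2.** Let $f\in\mathcal P(C)$.

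(i) Let $\mathcal S$ be a set of at most $n_0$ sequences, depending only on $\mathbf u$. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le c\log(2n_0)/T$ such that, for all $\mathbf z,\mathbf z'\in\mathcal S$ and $\theta\ge0$,

$$\|\tilde{\mathbf y}-\mathbf z\|_T^2\le\|\tilde{\mathbf y}-\mathbf z'\|_T^2+\theta^2\ \Longrightarrow\ \|\mathbf z-\mathbf y\|_T\le\|\mathbf z'-\mathbf y\|_T+2Z+\theta .$$

(ii) Let $\mathcal G$ be a finite set of $C$-Lipschitz maps into $[-1,1]^p$. Every random $\hat f\in\mathcal G$ satisfies

$$\mathbb E\rho'(\hat f)^2\le3\,\mathbb E\rho(\hat f)^2+c\,\frac{\log T\,\log(2|\mathcal G|)}{T}.$$

*Proof.* (i) Let $Z$ be the maximum of $|\langle\mathbf e,\mathbf z-\mathbf y\rangle_T|/\|\mathbf z-\mathbf y\|_T$ over $\mathcal S$, with $0/0=0$. Given $\mathbf u$, it is the largest modulus of at most $n_0$ centered Gaussians of variance at most $\sigma_e^2/T$. This gives the moment bound.

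With $\delta=\|\mathbf z-\mathbf y\|_T$ and $\delta'=\|\mathbf z'-\mathbf y\|_T$, the hypothesis yields $(\delta+\delta')(\delta-\delta'-2Z)\le\theta^2$. Hence $\delta-\delta'-2Z\le\theta$.

(ii) Let $\bar x_k$ be the window obtained by restarting the plant from $x=0$ at time $\max\{k-n,0\}$. By (2), some $n=O(\log T)$ gives $\|\bar x_k-x_k\|\le1/T$. Put

$$\phi_{g,k}=\frac{\|g(\bar x_k,v_k)-f(\bar x_k,v_k)\|^2}{4p}\in[0,1],$$

and define $\phi'_{g,k}$ from $\mathbf u'$ in the same way. Then $\rho(g)^2=(4p/T)\sum_k\phi_{g,k}+O(1/T)$, and likewise for $\rho'$. If $\mu=\mathbb E\phi_{g,k}$, convexity of the exponential gives

$$\mathbb E\,e^{(\phi'_{g,k}-3\phi_{g,k})/2}\le(1+0.65\mu)(1-0.77\mu)\le1 .$$

For times $k$ in one residue class modulo $n+N+1$, the pairs $(\phi_{g,k},\phi'_{g,k})$ are independent. By Jensen's inequality, the sum over that class satisfies $\mathbb E\max_g\sum_k(\phi'_{g,k}-3\phi_{g,k})\le2\log|\mathcal G|$. Adding the $O(\log T)$ classes proves the claim. ∎

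Define

$$\varepsilon_T^*=\big(T^{-1}\log^2T\big)^{2/(d+2)}.$$

Up to the logarithm, this is the classical rate of static Lipschitz regression in $d$ variables (Stone, 1982). Below, $h$ is the reciprocal of an integer with $h^2\asymp\varepsilon_T^*$.

**Theorem 1.** For every $C$, minimizing the simulation error over a finite subset of $\mathcal P(C)$ attains the rate $\varepsilon_T^*$ on $\mathcal P(C)$.

*Proof.* Let $\mathcal G\subset\mathcal P(C)$ be an $h$-net for the uniform norm on $[-1,1]^d$. It can be chosen with $\log|\mathcal G|=O(h^{-d})$ (Kolmogorov and Tikhomirov, 1961). Let $\hat f$ minimize $\|\tilde{\mathbf y}-\mathbf y^g\|_T$ over $\mathcal G$.

Some $g\in\mathcal G$ has $\rho(g)\le h$. Lemmas 1 and 2(i) give $\|\mathbf y^{\hat f}-\mathbf y\|_T\le Gh+2Z$, and hence $\rho(\hat f)\le c(h+Z)$. Lemma 2(ii), followed by Lemma 1 for $\mathbf u'$, gives $\mathcal R(\hat f)\le c(h^2+h^{-d}T^{-1}\log T)$. ∎

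### 3.2 Efficient identification below the threshold

Consider the following procedure. Start from $\mathbf z^0=0$. In round $j$, fit the measured outputs one step ahead, taking the past outputs from $\mathbf z^{j-1}$. The fitted values form $\mathbf z^j$. No loss is propagated through time.

**Theorem 2.** Let $f\in\mathcal P(C)$. Let $\mathcal G$ be a set of at most $2^D$ maps into $[-1,1]^p$, with $D\ge1$, each $C$-Lipschitz and of gain at most $\kappa<1$. Fix $g\in\mathcal G$ and let $Q=1+\lceil(1-\kappa)^{-1}\log T\rceil$. Suppose that $g_1,\dots,g_Q\in\mathcal G$ satisfy

$$\|\tilde{\mathbf y}-\Pi_{g_j}\mathbf z^{j-1}\|_T^2\le\|\tilde{\mathbf y}-\Pi_g\mathbf z^{j-1}\|_T^2+\theta^2,\qquad\mathbf z^j=\Pi_{g_j}\mathbf z^{j-1},\tag{3}$$

where $\theta\ge0$ may be random. Then

$$\mathcal R(g_Q)\le c\Big(\mathcal R(g)+\mathbb E\theta^2+\frac{D\log T}{T}\Big),$$

with $c$ independent of $\mathcal G$.

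*Proof.* Let $\mathcal S$ consist of the sequences obtained by applying between one and $Q$ maps $\Pi_{g'}$, $g'\in\mathcal G$, to zero. It depends only on $\mathbf u$, and $\log|\mathcal S|=O(D\log T)$. Put $\delta_j=\|\mathbf z^j-\mathbf y\|_T$. Lemmas 2(i) and 1 give

$$\delta_j\le\|\Pi_g\mathbf z^{j-1}-\mathbf y\|_T+2Z+\theta\le\kappa\delta_{j-1}+\rho(g)+2Z+\theta .$$

Since $\delta_0\le\sqrt p$ and $\kappa^{Q-1}\le1/T$, both $\delta_{Q-1}$ and $\delta_Q$ are at most

$$\frac{\sqrt p}{T}+\frac{\rho(g)+2Z+\theta}{1-\kappa}.$$

Moreover $\rho(g_Q)\le\kappa\delta_{Q-1}+\delta_Q$, and $\mathbb E\rho(g)^2\le4\mathcal R(g)$ by Lemma 1. Lemma 2(ii) and Lemma 1 for $\mathbf u'$ complete the proof. ∎

In particular, $\mathcal G$ may consist of networks stored in $D$ bits with weight index at most $\kappa$, subject to the stated bounds. Minimizing the one-step loss gives (3) for every $g$ at once. The result then competes with the best simulation model in $\mathcal G$, even if the plant lies outside $\mathcal G$. To obtain polynomial time, we choose a class for which the one-step fit is convex.

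**Theorem 3.** For every $C$ and every $\kappa<1$, an efficient algorithm attains the rate $\varepsilon_T^*$ on the plants of $\mathcal P(C)$ with gain at most $\kappa$. It returns a ReLU NNARX of gain less than one, which is therefore δISS.

*Proof.* Fix $\kappa<\kappa_1<\kappa_2<1$ and take the standard triangulation of the grid of step $h$ in $[-1,1]^d$. Let $\mathcal K$ be the set of continuous maps $g$ that have nodal values in $[-1,1]^p$, are affine on each simplex, and satisfy there

$$\|\partial g/\partial x\|\le\kappa_1/\sqrt N,\qquad\|\partial g/\partial(x,v)\|\le C+1 .$$

Extend them to $\mathbb R^d$ by clipping the arguments.

Let $\mathcal G$ be obtained from $\mathcal K$ by rounding the nodal values to multiples of $h^2$. Rounding changes the Jacobians by $O(h)$. Thus, for large $T$, the members of $\mathcal G$ are $(C+2)$-Lipschitz with gain at most $\kappa_2$. Also $\log|\mathcal G|=O(h^{-d}\log T)$.

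Convolve $f$ with a smooth probability kernel of radius $\Lambda h$. The result lies within $C\Lambda h$ of $f$ and obeys the same range and Lipschitz bounds. Its second derivatives are at most $c/(\Lambda h)$, so interpolating it on the grid changes its Jacobian by at most $c/\Lambda$. For a large constant $\Lambda$, the interpolant belongs to $\mathcal K$. Its rounding $g\in\mathcal G$ is within $O(h)$ of $f$ on the cube, and $\mathcal R(g)=O(h^2)$ by Lemma 1.

In terms of nodal values, $\mathcal K$ is a bounded convex set described by polynomially many linear matrix inequalities. It contains a ball of radius $ch$ about zero, and the one-step loss is a convex quadratic. The ellipsoid method minimizes this loss over $\mathcal K$ to accuracy $h^2$ in polynomial time. Rounding the solution gives (3) with $\theta^2=ch^2(1+\|\tilde{\mathbf y}\|_T)$. By Theorem 2,

$$\mathcal R(g_Q)\le c\big(h^2+h^{-d}T^{-1}\log^2T\big)=O(\varepsilon_T^*).$$

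Finally, every continuous piecewise affine function is a ReLU network (Arora et al., 2018). The nodal basis functions are scaled translates of one such function, so $g_Q$ is a ReLU network with $O(h^{-d})$ neurons. ∎

### 3.3 Stable plants just above the threshold

We now build plants that pass their inputs through a secret table and store the last $L$ resulting bits. The stored word is displayed only through long parities. Since the plant is observed at every step, the parities displayed at different times must overlap very little.

**Lemma 3.** For every odd $K$ there are $L$, $J$ and $K$-element sets $S_1,\dots,S_J\subset\{0,\dots,L-1\}$ such that:

(i) their indicator vectors span $\mathbb F_2^L$;

(ii) $|S_i\cap(S_j+n)|\le6$ for all $i,j$ and $n\in\mathbb Z$, unless $i=j$ and $n=0$.

*Proof.* Take $J=L^2$ independent uniform $K$-element sets, with $L$ large.

Property (i) fails only if some nonempty set $I$ meets every $S_j$ evenly. The full set does not, because $K$ is odd. For any other $I$, choose $i\in I$ and $i'\notin I$. Exchanging $i$ and $i'$ flips the parity of $|S_j\cap I|$ whenever $S_j$ contains exactly one of them. The parity is thus odd with probability at least $K(L-K)/(L(L-1))\ge1/L$. So (i) fails with probability at most $2^Le^{-L}$.

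For $i\ne j$, an intersection of size at least seven has probability $O(L^{-7})$, and there are at most $2L^5$ relevant triples $(i,j,n)$.

For $i=j$ and $n\ne0$, such an intersection gives seven pairs $\{l,l+n\}\subset S_i$. They are edges of disjoint paths, so four of them are disjoint. This has probability at most $L^4(K/L)^8$, and there are at most $2L^3$ relevant pairs $(i,n)$. The total failure probability tends to zero. ∎

*The stored word.* For $w=(w_0,\dots,w_{L-1})\in\{\pm1\}^L$, put

$$\chi_j(w)=\prod_{i\in S_j}w_i,\qquad V(w)=\sum_{j=1}^J2^{-j}\chi_j(w),\qquad X(w)=\sum_{i=0}^{L-1}4^{-i}w_i .$$

The map $X$ is injective. So is $V$, by Lemma 3(i), and its values are at least $2^{1-J}$ apart. Let $A,B,\psi:\mathbb R\to\mathbb R$ be the piecewise linear interpolants, constant beyond the extreme nodes, of

$$A(X(w))=V(w),\qquad B(V(w))=X(w),\qquad\psi(X(w))=\sum_{i=0}^{L-2}4^{-i-1}w_i .$$

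If two words first differ at position $i$, their values of $X$ differ by at least $\frac43 4^{-i}$, and their values of $\psi\circ X$ by at most $\frac23 4^{-i}$. Hence $\psi$ is $\frac12$-Lipschitz. Moreover $|\psi|\le\frac13$, and

$$\beta+\psi(X(w))=X(\beta,w_0,\dots,w_{L-2}),\qquad\beta=\pm1.\tag{4}$$

Define the planar curve $\Gamma(\zeta)=\big(A(\zeta),\,\zeta-B(A(\zeta))\big)$. It has the left inverse $\Gamma^-(y^1,y^2)=y^2+B(y^1)$, and $\Gamma(X(w))=(V(w),0)$. For $y\in\mathbb R^3$ and $|\beta|\le1$, let

$$F(y,\beta)=(\Gamma(\zeta),1),\qquad\zeta=\beta+\mathrm{sat}_{(y^3)_+}\big(\psi(\Gamma^-(y^1,y^2))\big).\tag{5}$$

The first two components of $F$ are bounded by $3$. The third component is a flag that marks the first two as valid.

*The cycle.* The map $F$ has a large Lipschitz constant. We therefore apply it at small amplitude and then amplify slowly. Given $\kappa>1$, fix $a\in(1,\kappa)$ and define

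$$\alpha_j=0\ \ (j<0),\qquad\alpha_0=1,\qquad\alpha_j=\frac aN\sum_{i=1}^N\alpha_{j-i}\ \ (j\ge1).$$

This sequence tends to infinity. Let $\ell$ be the first index at which it exceeds a threshold $\bar\alpha>1$, chosen in Lemma 4. Put $\eta=1/\alpha_\ell$ and $\tau=\ell+N$. Then $\eta\alpha_j\le1$ for $j\le\ell$.

The input indicates the phase within a cycle of length $\tau$. For $j=0,\dots,\tau-1$, define the gates

$$\Delta_j=\max_{0\le i\le N}\big|\tau u_{k-i}-((j-i)\bmod\tau)\big|,\qquad\lambda_j=(3-8\Delta_j)_+,\qquad\mu_j=(2-8\Delta_j)_+,$$

and let $R_j=(3\lambda_j,3\lambda_j,\mu_j)$. At most one $R_j$ is nonzero at any time.

*The plant.* For a secret $s=(s_0,\dots,s_{q-1})\in\{\pm1\}^q$, let $\beta_s:\mathbb R\to[-1,1]$ be the piecewise linear interpolant of $\beta_s(i/(8q\tau))=s_i$. With $\bar y_k=N^{-1}\sum_{i=0}^{N-1}y_{k-i}$, set

$$f_s^\circ(x_k,v_k)=\eta\,\mathrm{sat}_{R_0}\big(F(y_{k-N+1},\beta_s(u_k))\big)+\mathrm{sat}_{R_1+\dots+R_\ell}(a\bar y_k),\tag{6}$$

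$$f_s(x,v)=\epsilon f_s^\circ(x/\epsilon,v),\qquad\epsilon=q^{-3}.$$

Thus phase $0$ writes, phases $1,\dots,\ell$ amplify, and the remaining $N-1$ phases output zero. Any further inputs are ignored, and any further outputs are zero.

**Lemma 4.** Let $p\ge3$, $\kappa>1$ and $K$ be odd. There are $\bar\alpha$ and $C$ such that, for all large $q$ and all $s$:

(i) $f_s$ is a ReLU NNARX with $O(q)$ neurons and weight index less than $\kappa$;

(ii) $f_s\in\mathcal P(C)$.

*Proof.* (i) The weight index is subadditive for ReLU networks. To see this, pad two networks to equal depth with identity layers. By positive homogeneity, rescale each so that its inner matrices have norm one and $\|U_0\|=\|U_1\|$. Placing them in parallel realizes their sum, with index at most the sum of the indices. We may therefore treat the two terms of (6) separately.

Consider the nonnegative vector $\omega=(R_0,\,R_1+\dots+R_\ell,\,\beta_s(u_k)+1)$. The function $\beta_s$ is a constant plus $q$ ReLUs with unit inner weights and outer weights $O(q)$. The gates do not depend on $q$. Hence $\omega$ is the last hidden layer of a network of bounded depth and width $O(q)$ whose product of norms, counting the weights on all inputs, is $O(q^2)$.

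Rescale this auxiliary network so that it computes $q^{-5/2}\omega$, its first matrix has norm $O(q^{-1/2})$, and its other matrices have norm at most one. Then $\epsilon\omega$ is available to later layers through weights of size $q^{-1/2}$.

The second term of $f_s$ is $\mathrm{sat}_{\epsilon R}(a\bar y_k)$, where $R=R_1+\dots+R_\ell$ and $\epsilon R\le9\epsilon\le1$. Compute $(a\bar y_k+1)_+$ in the first layer, with a matrix of norm $a/\sqrt N$, and copy it alongside the auxiliary network. This makes $\xi=\max\{a\bar y_k,-1\}$ available. Two more layers compute

$$\epsilon R-\big(2\epsilon R-(\xi+\epsilon R)_+\big)_+=\mathrm{sat}_{\epsilon R}(a\bar y_k).$$

The first matrix of the combined network has norm at most $a/\sqrt N+O(q^{-1/2})$, and the others at most $1+O(q^{-1/2})$. Its index is at most $a+o(1)$.

For the first term, $\Phi(y,\omega)=\mathrm{sat}_{R_0}(F(y,\beta))$ is a ReLU network determined by the sets $S_j$ alone. With its biases multiplied by $\epsilon$, it maps $(y,\epsilon\omega)$ to $\epsilon\Phi(y/\epsilon,\omega)$. Carry $y=y_{k-N+1}$ alongside the auxiliary network as $(y)_+$ and $(-y)_+$. The resulting index is at most $c_0\eta+o(1)$, with $c_0$ independent of $\bar\alpha$. It now suffices to choose $\bar\alpha$ so that $a+c_0/\bar\alpha<\kappa$.

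(ii) The components of $f_s$ are bounded by $9\epsilon$. Its Lipschitz constant is $O(1)$ in $x$ and $O(\epsilon q)$ in $v$. Since (2) is invariant under scaling of the outputs, it remains to prove (2) for $f_s^\circ$.

Fix an arbitrary real input sequence. Call a time $i\ge0$ a *fault* unless some $j\in\{0,\dots,\tau-1\}$ satisfies

$$|\tau u_i-j|<\tfrac38,\qquad|\tau u_{i-1}-((j-1)\bmod\tau)|<\tfrac38 .$$

A fault at $i$ makes all gates vanish at times $i,\dots,i+N-1$. Hence all outputs computed from time $i$ onwards are independent of the initial state.

Let $i^*\le\infty$ be the first fault. Each earlier time has a phase $j$, which advances by one modulo $\tau$, and only the gates of that phase can be nonzero. Let $k_1<k_2<\cdots$ be the times of phase $0$ in $[N,i^*)$. Let $\zeta_n$ be the value of $\zeta$ in (5) at time $k_n$. We claim that

$$\zeta_{n+1}=\beta_s(u_{k_{n+1}})+\mathrm{sat}_{\varphi_n}(\psi(\zeta_n)),\tag{7}$$

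where $\varphi_n\in[0,1]$ depends only on the input.

The $N-1$ outputs computed just before time $k_n$ are zero. So, given the input, every output of the cycle starting at $k_n$ is a Lipschitz function of $\zeta_n$, and its flag does not depend on $\zeta_n$. The vector read at time $k_{n+1}$ is $y_{k_n+\ell+1}$. Let $\varphi_n$ be its flag. There are two cases.

- Suppose that $\lambda_j\ge1$ at time $k_n+j$ for every $0\le j\le\ell$. The first two components then never saturate, and equal $\eta\alpha_j\Gamma(\zeta_n)$. At $j=\ell$ they equal $\Gamma(\zeta_n)$, and (7) follows from (5).
- Otherwise, some $\tau u_i$ with $k_n-N\le i\le k_n+\ell$ is farther than $\frac14$ from its phase. The flag gate vanishes at times $i,\dots,i+N$. If $i\le k_n$, the flag is written as zero. If $i>k_n$, it is forced to zero for $N$ consecutive steps or until the amplification ends. In either event $\varphi_n=0$, and both sides of (7) equal $\beta_s(u_{k_{n+1}})$.

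By (7), two trajectories satisfy $|\zeta_{a,n}-\zeta_{b,n}|\le2^{1-n}|\zeta_{a,1}-\zeta_{b,1}|$. At most $N+\tau$ steps precede $k_1$, or precede $i^*$ if there is no $k_1$. The outputs of those steps, and $\zeta_1$, are Lipschitz functions of $x_0$. All these Lipschitz constants are independent of $q$, $s$ and the input. This proves (2). ∎

### 3.4 Hardness above the threshold

A *noisy $K$-XOR equation* for $s\in\{\pm1\}^q$ consists of a uniform tuple $(i_1,\dots,i_K)$ of distinct indices and the label $s_{i_1}\cdots s_{i_K}$, flipped independently with probability $\nu$.

**Assumption 1.** There is $\nu\in(0,\frac12)$ with the following property. For every $b>0$ there is an odd $K$ such that no randomized polynomial-time algorithm recovers a uniform $s$ from $q^b$ independent equations with probability tending to one as $q\to\infty$.

This is a weak form of the usual conjecture on sparse parity with noise (Alekhnovich, 2003). At constant noise, the known polynomial-time algorithms need $q^{K/2-o(1)}$ equations, and there are matching lower bounds for statistical algorithms (Feldman et al., 2015). See Bangachev et al. (2024) and Mao (2026) for recent accounts. We only need the exponent to be unbounded in $K$.

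We drive $f_s$ for $T=\tau q^t$ steps, where $t\ge2$ is an integer, with the perturbed sawtooth

$$\tau u_k=k\bmod\tau\quad(\tau\nmid k),\qquad\tau u_{n\tau}=\frac{c_n}{8q}.\tag{8}$$

The symbols $c_n$ are independent, and $c_n$ is uniform on $\{0\le i<q:\ i\equiv n\bmod L\}$. We extend them to $n\ge-L$ and write $w^{(n)}=(s_{c_n},\dots,s_{c_{n-L+1}})$.

**Lemma 5.** For every $s$, a polynomial-time algorithm turns $q^{7t+1}$ noisy $K$-XOR equations into a record whose law is within $o(1)$, in total variation, of the record $(\mathbf u,\tilde{\mathbf y})$ of $f_s$ under (8).

The exponent $7t+1$ does not depend on $K$.

*Proof.* *Step 1: the response.* Under (8), time $0$ is a fault and the first cycle outputs zero. From time $N$ on, the gates of the current phase are at least one. Therefore

$$y_{n\tau+1+i}=\epsilon\eta\alpha_i\,(\Gamma(\zeta_n),1),\qquad n\ge1,\quad0\le i\le\ell,$$

and all other outputs vanish. Here $\zeta_1=s_{c_1}$ and $\zeta_{n+1}=s_{c_{n+1}}+\psi(\zeta_n)$. By (4), $|\zeta_n-X(w^{(n)})|\le2^{1-n}$.

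Define the ideal response $\mathbf y^{\rm id}$ by replacing $\Gamma(\zeta_n)$ with $(V(w^{(n)}),0)$. Then

$$\sum_k\|y_k-y_k^{\rm id}\|^2=O(\epsilon^2).\tag{9}$$

After adding the Gaussian noise, the two records are $O(\epsilon)$ apart in total variation. It suffices to simulate the ideal one.

*Step 2: splitting the noise.* Only the first component of $\mathbf y^{\rm id}$ depends on $s$ or on the symbols. It equals $\epsilon H\chi$, where $\chi$ lists the parities $\chi_j(w^{(n)})$. The known matrix $H$ has one block $(\eta\alpha_i2^{-j})_{i,j}$ for each cycle $n\ge1$, so $\|H\|\le\sqrt\tau$.

Put $\varsigma=\sigma_e/(\epsilon\sqrt\tau)$. It is enough to generate the symbols together with

$$\xi_{n,j}=\chi_j(w^{(n)})+\varsigma\,g_{n,j},$$

where the $g_{n,j}$ are independent standard Gaussians. Indeed, adding independent noise of covariance $\sigma_e^2(I-HH^\top/\tau)$ to $\epsilon H\xi$ gives the measured first component.

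*Step 3: rare probes.* The law of $|\xi_{n,j}|$ does not depend on the parity. Given this modulus, the sign equals the parity with probability $\frac12\big(1+\tanh(|\xi_{n,j}|/\varsigma^2)\big)$.

Draw all the moduli. Declare each pair $(n,j)$ a *probe*, independently, with probability

$$\min\Big\{\frac1q,\ \frac{\tanh(|\xi_{n,j}|/\varsigma^2)}{1-2\nu}\Big\}.$$

For a probe, take as sign the parity flipped with probability $\nu$. For any other pair, take a fair coin. This gives the correct conditional law unless the cap $1/q$ is active. Since $\varsigma\asymp q^3$, the probability that it is active for some pair is exponentially small.

The probability that some $2L$ consecutive cycles contain more than $t$ probes is at most $q^t(2LJ/q)^{t+1}=O(1/q)$. We discard this event. The probe $(n,j)$ involves the symbols at positions $n-S_j$. By Lemma 3(ii), it now shares at most $6t$ positions with all other probes together.

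*Step 4: answering the probes.* The probes were chosen without reference to the symbols, which we now assign. Process the probes one at a time, and match the positions $n-S_j$, in increasing order, to the entries of a tuple.

Read fresh equations until one is found in which every index lies in the residue class of its position and agrees with any symbol already assigned there. Assign the remaining positions from this tuple, and use its label as the sign. After the last probe, draw the unassigned symbols from their prescribed laws.

The positions of a probe have distinct residues modulo $L$, so the distinctness of the indices imposes no further condition. The new symbols are therefore independent and uniform on their classes, whatever happened earlier. Acceptance does not depend on the label, so the flips remain independent. Symbols and signs thus have exactly the law required in Step 3.

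An equation is accepted with probability at least $cq^{-6t}$, and there are at most $Jq^t$ probes. The expected number of equations used is $O(q^{7t})$. By Markov's inequality, $q^{7t+1}$ suffice with probability $1-O(1/q)$. ∎

We can now prove the lower bound.

**Theorem 4.** Let Assumption 1 hold, and let $N\ge1$, $m\ge1$, $p\ge3$ and $\kappa>1$. For every $r>0$ there is $C$ such that no efficient algorithm attains the rate $T^{-r}$ on the ReLU NNARX plants of $\mathcal P(C)$ with weight index less than $\kappa$.

*Proof.* Choose an integer $t\ge\max\{2,8/r\}$. Take $K$ from Assumption 1 with $b=7t+1$, and then $C$ from Lemma 4. Suppose that an efficient algorithm attains the rate $T^{-r}$ on this class.

Run it on a genuine record of $f_s$ under (8). Draw a fresh input of the same law, with symbols $c'_n$, and simulate the returned model. For each $n\ge1$, divide the first output at time $n\tau+\ell+1$ by $\epsilon$ and find the nearest value $V(w)$. Count $w_0$ as a vote for the value of $s_{c'_n}$.

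A wrong vote requires an error of at least $\epsilon2^{-J}$ with respect to the ideal response. By (9), the expected number of wrong votes is

$$O\big(\epsilon^{-2}T^{1-r}+1\big)=O\big(q^{t+6-tr}+1\big)=O(q^{t-2}).$$

With probability $1-o(1)$ there are thus fewer than $q^{t-1}/4$ wrong votes in total. By Chernoff's bound, with probability $1-o(1)$ every index receives at least $q^{t-1}/2$ votes. Majority voting then recovers $s$.

Replacing the genuine record with that of Lemma 5 changes the success probability by $o(1)$. The whole procedure runs in time polynomial in $q$ and uses $q^b$ equations. This contradicts Assumption 1. ∎

The three components can also be sent through a single output, at the price of a larger weight index.

**Corollary 1.** Let $p\ge1$, $N\ge7$ and $N'=\lfloor(N-4)/3\rfloor$. Under Assumption 1, the conclusion of Theorem 4 holds for every $\kappa>\sqrt{N/N'}$. This bound is at most $3$ and tends to $\sqrt3$ as $N\to\infty$.

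*Proof.* Choose $a>1$ with $a\sqrt{N/N'}<\kappa$. Define $\alpha_j$ with $N'$ in place of $N$, and put $\tau=3(\ell+N')$. In a cycle starting at time $k_0$, the output computed at time $k=k_0+j$ is as follows.

- For $j=0,1,2$, it is $\eta$ times the saturated $(j+1)$-th component of $F\big((y_{k_0-3N'+1},y_{k_0-3N'+2},y_{k_0-3N'+3}),\beta_s(u_{k_0})\big)$.
- For $3\le j\le3\ell+2$, it is the saturation of $(a/N')\sum_{i=1}^{N'}y_{k+1-3i}$.
- For the remaining phases, it is zero.

The saturation level is $\mu_j$ if $j\equiv2\bmod3$, and $3\lambda_j$ otherwise. The maximum defining $\Delta_j$ runs over $i\le3N'+2$ for $\lambda_j$, and over $i\le3N'+4\le N$ for $\mu_j$.

The proof of Lemma 4(i) now gives an index of at most $a\sqrt{N/N'}+3c_0\eta+o(1)$.

For Lemma 4(ii), note that the model reads only its last $3N'+2$ outputs, and that a fault forces that many zeros. If a gate $\lambda_j$ used in the cycle is below one, some $\tau u_i$ with $k_0-3N'-2\le i\le k_0+3\ell+1$ is farther than $\frac14$ from its phase. The flag gate then vanishes on $[i,\,i+3N'+4]$. This interval contains the time $k_0+2$ at which the flag is written, or $N'$ consecutive flag steps, or all remaining flag steps. The final flag is therefore zero, and (7) and (2) follow as before.

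Under (8), the response lists the three components in succession. Lemma 5 and the decoding argument apply with the first component read at times $n\tau+1+3i$, $0\le i\le\ell$. ∎

### 3.5 Summary

For ReLU NNARX plants in $\mathcal P(C)$ with $p\ge3$ and weight index at most $\kappa$, the results are as follows.

| | Unlimited computation | Polynomial time |
|---|---|---|
| $\kappa<1$ | rate $\varepsilon_T^*$ for every $C$ | rate $\varepsilon_T^*$ for every $C$ |
| $\kappa>1$ | rate $\varepsilon_T^*$ for every $C$ | under Assumption 1, each rate $T^{-r}$ fails for some $C$ |

The constant $C$ in Theorem 4 has to depend on $r$. Iterating a plant of $\mathcal P(C)$ expresses $y_{k+1}$, for $k\ge n$, through $x_{k-n}$ and the inputs. This is a model with $N+n$ lags and gain at most $C\sqrt{N+n}\,e^{-n/C}$, which is less than one for large $n$. The first $n$ samples add only $O(1/T)$ to $\rho^2$. The proof of Theorem 3 then gives a positive exponent, with $d$ replaced by $d+n(m+p)$.

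Extra lags therefore restore tractability, but with an exponent that deteriorates as $C$ grows. Theorem 4 shows that no efficient method avoids such a deterioration, although exhaustive search does. This includes methods that fit LSTMs or any other model that can be simulated in polynomial time.

## 4. Conclusion

We have shown that the weight inequality of Bonassi et al. (2021) makes output-error identification tractable as well as guaranteeing stability. Under the noisy XOR assumption and with at least three outputs, its constant cannot be increased without losing every polynomial rate that is uniform in the stability constant. Global exponential δISS is enough for the statistical guarantee, but not for the computational one.

The lower bound concerns a class of plants and a prescribed input. It does not say that every plant violating the inequality is hard, and it does not apply when the experiment can be chosen freely. Three cases remain open: the boundary $\kappa=1$, the exact threshold for one or two outputs, and identically distributed inputs.

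## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Bangachev, K., Bresler, G., Tiegel, S., and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Bonassi, F., Farina, M., and Scattolini, R. (2021). Stability of discrete-time feed-forward neural networks in NARX configuration. *IFAC-PapersOnLine*, 54(7). arXiv:2012.03741.

D'Amico, W., La Bella, A., and Farina, M. (2024). An incremental input-to-state stability condition for a class of recurrent neural networks. *IEEE Trans. Automatic Control*, 69.

Duc, A., Dziembowski, S., and Faust, S. (2014). Unifying leakage models: from probing attacks to noisy leakage. *EUROCRYPT*.

Feldman, V., Perkins, W., and Vempala, S. (2015). On the complexity of random satisfiability problems with planted solutions. *STOC*.

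Foster, D.J., Rakhlin, A., and Sarkar, T. (2020). Learning nonlinear dynamical systems from a single trajectory. arXiv:2004.14681.

Hardt, M., Ma, T., and Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR*, 19.

Kolmogorov, A.N. and Tikhomirov, V.M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *AMS Translations, Series 2*, 17.

Landau, I.D. (1976). Unbiased recursive identification using model reference adaptive techniques. *IEEE Trans. Automatic Control*, 21.

Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automatic Control*, 22.

Mao, S. (2026). Near optimal algorithms for noisy k-XOR under low-degree heuristic. arXiv:2604.10457.

Mossel, E. and Roch, S. (2005). Learning nonsingular phylogenies and hidden Markov models. *STOC*.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Computer and System Sciences*, 49.

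Revay, M., Wang, R., and Manchester, I.R. (2024). Recurrent equilibrium networks: flexible dynamic models with guaranteed stability and robustness. *IEEE Trans. Automatic Control*, 69.

Ribeiro, A.H., Tiels, K., Umenberger, J., Schön, T.B., and Aguirre, L.A. (2020). On the smoothness of nonlinear system identification. *Automatica*, 121. arXiv:1905.00820.

Sattar, Y. and Oymak, S. (2022). Non-asymptotic and accurate learning of nonlinear dynamical systems. *JMLR*, 23. arXiv:2002.08538.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. *STOC*. arXiv:1612.02526.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Venkatraman, A., Hebert, M., and Bagnell, J.A. (2015). Improving multi-step prediction of learned time series models. *AAAI*.

Ziemann, I., Sandberg, H., and Matni, N. (2022). Single trajectory nonparametric learning of nonlinear dynamics. *COLT*. arXiv:2202.08311.
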